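\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf Log-concavity for MIMO channels with correlated entries,\\ and the Gaussian matrices that preserve H-stability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The upper bound of \cite{gao} on the ergodic capacity of a {\bf MIMO} channel is the logarithm of an expected determinant. Gurvits \cite{gur} proved that it is concave in the power allocation when the entries of the channel are independent. We treat correlated, circularly symmetric Gaussian channels with arbitrary mean. We prove that $\E\det(X+HQH^*)$ is {\bf H-Stable}, and hence log-concave, whenever the covariance of $H$ has condition number at most $3$. This holds in all dimensions, and the constant is optimal.

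The proof rests on a characterization. Adding a centered Gaussian Hermitian matrix and averaging preserves the stability of all linear combinations of minors exactly when the matrix can be made traceless in every metric without changing its expected $2\times2$ minors.

We also give a condition on the covariance, one-copy undistillability, which is necessary for log-concavity with all means when there are at least two more inputs than outputs. With two outputs it is sufficient. In every dimension it implies a K\"onig--Hall formula for the rank of the channel.
\end{abstract}

\section{The problem}
For a random complex $M\times N$ matrix $H$, define the homogeneous polynomial
$$
\Phi_H(X,Q)=\E\det(X+HQH^*).
$$
By Jensen's inequality, $\log\Phi_H(I,Q)$ bounds the mutual information achieved by the input covariance $Q$. If the entries of $H$ are independent and centered, with variances $A(i,j)$, then
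$$
\Phi_H(0,\diag(\lambda))=\sum_{|S|=M}Per(A_S)\prod_{j\in S}\lambda_j .
$$
The log-concavity of this polynomial was conjectured in \cite{gao} and proved in \cite{gur}. Correlation can destroy it. For independent standard complex Gaussians $\xi_1,\xi_2$, the channel $H=[\xi_1I_2,\ \xi_2I_2]$ and the input $Q=\diag(a,a,b,b)$ give $2(a^2+ab+b^2)$.

\begin{question}\label{q}
For which correlated Gaussian channels is $\Phi_H$ log-concave?
\end{question}

A {\bf fading matrix} is a finite sum $W=\sum_k\xi_kA_k$, with deterministic matrices $A_k$ and independent standard complex Gaussians $\xi_k$. Its covariance is the $MN\times MN$ matrix $(\E W_{ij}\overline{W_{kl}})$. It is {\bf white} if this matrix is the identity. Put
$$
\rho(W)=\max\Big\{s_1(A)s_2(A):\ A=\sum_kc_kA_k,\ \sum_k|c_k|^2\le1\Big\}.
$$
Here $s_1\ge s_2$ are the two largest singular values, and $s_2=0$ for a single row or column. Since $s_1s_2\le\|A\|_{op}^2$ and $s_1s_2\le\frac12\|A\|_F^2$, we have
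\begin{equation}\label{rho}
\rho(W)\le\max_{|u|=|v|=1}\E|u^*Wv|^2,\qquad \rho(W)\le\tfrac12\lambda_{\max}(\mathrm{Cov}\,W).
\end{equation}

Write $\re Z=(Z+Z^*)/2$. A polynomial in the entries of one or several square matrices is {\bf H-Stable} if it is nonzero whenever all these matrices have positive definite real parts.

\begin{theorem}\label{main}
Let $H=D+\sum_{c=1}^rR_c(G_c+S_c)T_c$, where $D,R_c,T_c$ are deterministic and the $G_c,S_c$ are independent fading matrices. Suppose that every $G_c$ is white and $\rho(S_c)\le1$. Then $\Phi_H$ is H-Stable, and it is log-concave on $\{X\succeq0,\ Q\succeq0\}$.
\end{theorem}

Taking all $G_c$ of size $1\times1$ recovers the theorem of \cite{gur}. The new feature is that a single white component compensates for all the directions of $S_c$ at once, however many there are.

\begin{corollary}\label{three}
The conclusion of Theorem \ref{main} holds for $H=D+W$, with any mean $D$, if the fading matrix $W$ satisfies either of the following.
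\begin{enumerate}
\item[(a)] Its covariance has condition number at most $3$.
\item[(b)] $W=G+S$, where $G$ is white and the independent fading matrix $S$ has $\E|u^*Sv|^2\le1$ for all unit vectors $u,v$.
\end{enumerate}
\end{corollary}

These statements come from a more general one. Let $\mathcal M_n$ be the complex linear span of all minors of an $n\times n$ matrix $Z$, including the empty minor $1$. A {\bf Gaussian Hermitian matrix} means a sum $\sum_kg_kA_k$ with Hermitian $A_k$ and independent standard real Gaussians $g_k$.

\begin{theorem}\label{char}
For an $n\times n$ Gaussian Hermitian matrix $W$, the following are equivalent.
\begin{enumerate}
\item[(i)] For every H-Stable $f\in\mathcal M_n$, the polynomial $\E f(Z+iW)$ is H-Stable.
\item[(ii)] For every $P\succ0$ there is a Gaussian Hermitian matrix $W'$ with $\tr(PW')=0$ whose $2\times2$ minors have the same expectations as those of $W$.
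\end{enumerate}
\end{theorem}

In the next statement, covariances are taken with respect to the inner product $\tr(AA')$.

\begin{corollary}\label{roots}
Let $W$ be a Gaussian Hermitian matrix. In each of the following cases, $\E\det(xI-A-W)$ has only real roots for every Hermitian $A$.
\begin{enumerate}
\item[(a)] The covariance of $W$ has condition number at most $3$ on the Hermitian matrices.
\item[(b)] $W$ is real, and its covariance has condition number at most $2$ on the real symmetric matrices.
\item[(c)] $W=W_0+S$, where $W_0$ is a GUE matrix with entries of variance $1$, and the independent Gaussian Hermitian matrix $S$ has $\E(u^*Su)^2\le1$ for all unit vectors $u$.
\end{enumerate}
None of the constants $3,2,1$ in these bounds can be increased.
\end{corollary}

For a converse to Theorem \ref{main}, consider the following condition on a fading matrix $W$:
\begin{equation}\label{star}
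\E|\tr K|^2\le\E\|K\|_F^2\quad\text{for all }K=U^*WV,\ \ U\in\C^{M\times2},\ V\in\C^{N\times2}.
\end{equation}
Equivalently, $2\re\E K_{11}\overline{K_{22}}\le\E|K_{12}|^2+\E|K_{21}|^2$. This says that the partial transpose of the covariance is nonnegative on vectors of Schmidt rank at most two. A quantum state with this property is called {\bf one-copy undistillable} \cite{hhh}.

\begin{theorem}\label{conv}
Let $W$ be an $M\times N$ fading matrix.
\begin{enumerate}
\item[(a)] If $2\le M\le N-2$ and (\ref{star}) fails, then for some $D$ neither $\Phi_{D+W}(0,Q)$ nor $\Phi_{D+W}(I,Q)$ is log-concave near $Q=I$.
\item[(b)] If $M=2$ and (\ref{star}) holds, then the conclusion of Theorem \ref{main} holds for $D+W$, for every $D$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{sharp}
Let $2\le M\le N-2$. For channels of this size, the constant $3$ in Corollary \ref{three} cannot be increased. Moreover, let $W=G+S\otimes I_2$, with $G$ white and $S$ an independent fading matrix. Then $\Phi_{D+W}$ is log-concave for all $D$ if and only if $\E|u^*Sv|^2\le1$ for all unit vectors $u,v$.
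\end{corollary}

The last model describes dual-polarized antennas whose correlated scattering preserves the polarization.

For independent entries, Hall's theorem tells us when $\Phi_H(0,\cdot)$ is the zero polynomial. This part of the theory needs only (\ref{star}), in every dimension.

\begin{theorem}\label{konig}
Suppose that $W=\sum_k\xi_kA_k$ satisfies (\ref{star}). Then for every $D$, almost surely,
$$
\rank(D+W)=\min\{(M-\dim\mathcal X)+(N-\dim\mathcal Y)\}.
$$
The minimum is over subspaces $\mathcal X\subset\C^M$, $\mathcal Y\subset\C^N$ such that $x^*Dy=x^*A_ky=0$ for all $x\in\mathcal X$, $y\in\mathcal Y$ and all $k$.
\end{theorem}

\section{{\bf H-Stable} polynomials}
{\it Apart from Hurwitz's theorem on limits of zero-free holomorphic functions, everything that we need about stability is proved in this section.}

\begin{definition}
A {\bf test form} is a real quadratic form $B$ on the $n\times n$ Hermitian matrices such that, for some $P\succeq0$,
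$$
B(uu^*)=0\ \text{ for all }u\in\C^n,\qquad B(A)\le(\tr PA)^2\ \text{ for all Hermitian }A.
$$
A Gaussian Hermitian matrix $W$ is {\bf admissible} if $\E B(W)\le0$ for every test form $B$.
\end{definition}

A sum of independent admissible matrices is admissible. If $W$ is admissible, then so is $RWR^*$ for every rectangular $R$, because $A\mapsto B(RAR^*)$ is again a test form.

\begin{example}\label{ex}
The form $e_2(A)=\frac12[(\tr A)^2-\tr A^2]$ is a test form. If $B$ is a test form with matrix $P$, and $\epsilon>0$, then
$$
B_\epsilon(A)=B(A)+2\epsilon[\tr(PA)\tr A-\tr(PA^2)]+2\epsilon^2e_2(A)
$$
is a test form with the positive definite matrix $P+\epsilon I$.
\end{example}

\begin{fact}\label{lc}
A homogeneous H-Stable polynomial $p$ that is positive on positive definite arguments is log-concave on positive semidefinite arguments.
\end{fact}
\begin{proof}
We argue as in \cite{gur}. For positive definite arguments $V_1,V_2$, the binary form $p(sV_1+tV_2)$ has no zero with $\re s,\re t>0$. The corresponding ratios $s/t$ fill $\C\setminus(-\infty,0]$. Thus the form equals $p(V_1)\prod_j(s+a_jt)$ with $a_j\ge0$, which is log-concave for $s,t>0$. The boundary case follows by continuity.
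\end{proof}

\begin{fact}\label{quad}
Let $B$ be a real quadratic form on the Hermitian matrices with at most one positive eigenvalue. If $B(X)>0$ for all $X\succ0$, then the complexification of $B$ is H-Stable.
\end{fact}
\begin{proof}
Suppose that $B(X+iY)=0$ with $X\succ0$ and $Y$ Hermitian. Separating real and imaginary parts gives $B(sX+tY)=(s^2+t^2)B(X)$ for real $s,t$. Then $B$ has two positive eigenvalues.
\end{proof}

\begin{fact}\label{forms}
\begin{enumerate}
\item[(a)] A real quadratic form on the Hermitian matrices vanishes on all $uu^*$ if and only if it is a linear combination of $2\times2$ minors.
\item[(b)] If $B$ is a test form and $u,v\in\C^n$, then there is $b(u,v)\ge0$ such that
$$
B(\lambda uu^*+\mu vv^*+zuv^*+\bar zvu^*)=b(u,v)(\lambda\mu-|z|^2),\qquad\lambda,\mu\in\mathbb R,\ z\in\C .
$$
Consequently $B(\sum_i\lambda_iu_iu_i^*)=\sum_{i<j}\lambda_i\lambda_jb(u_i,u_j)$.
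\item[(c)] Every nonzero test form is H-Stable, and it is positive on positive definite matrices.
\end{enumerate}
\end{fact}
\begin{proof}
(a) Write the form as a polynomial in the entries $Z_{ij}$ and substitute $Z_{ij}=u_i\bar u_j$. The result vanishes exactly when the monomials $Z_{ij}Z_{kl}$ and $Z_{il}Z_{kj}$ always have opposite coefficients. When they coincide, this means a zero coefficient.

(b) The left side is a quadratic form on $\mathbb R^4$ that vanishes on the cone $\lambda\mu=|z|^2$. It is therefore a multiple of $\lambda\mu-|z|^2$. A negative multiple has three positive eigenvalues, whereas a test form has at most one.

(c) By (b), $B\ge0$ on the positive definite cone. If $B$ vanished at a point of this open cone, that point would be a local minimum, so $B$ would be positive semidefinite. All $uu^*$ would then lie in its kernel, giving $B=0$. Now apply Fact \ref{quad}.
\end{proof}

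Fix a Gaussian Hermitian matrix $W$. For $f\in\mathcal M_n$ and $t\ge0$ put
$$
f_t(Z)=\E f(Z+i\sqrt t\,W).
$$
The space $\mathcal M_n$ is invariant under the substitutions $Z\mapsto aZ+Z_0$, so $f_t\in\mathcal M_n$. The polynomial $f_t$ depends polynomially on $t$ and has the same top homogeneous part as $f$. It satisfies
\begin{equation}\label{heat}
\partial_tf_t(Z)=-\tfrac12\,\E f_t''(Z)[W,W].
\end{equation}
On general polynomials this flow destroys stability: for example, $\E(z+ig)^2=z^2-1$. We will use the fact that the members of $\mathcal M_n$ are affine along every rank-one direction.

\begin{lemma}\label{min}
Let $W$ be admissible, $f\in\mathcal M_n$ and $0\le\theta<1$. Suppose that $f_t$ has no zeros in $\{\re Z\succ\theta I\}$ for $0\le t\le t_1$. Put $m(t)=\inf_{Y=Y^*}|f_t(I+iY)|$. Then $m(t_1)\ge m(0)>0$.
\end{lemma}
\begin{proof}
For $0\le t\le t_1$ and Hermitian $Y$, consider
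$$
h_{t,Y}(Z)=f_t(Z+iY)/f_t(I+iY).
$$
These polynomials have degree at most $n$ and equal $1$ at $I$. They have no zeros in the ball $\|Z-I\|_{op}<1-\theta$. Factoring their restrictions to the complex lines through $I$ gives $|h_{t,Y}|\le2^n$ on this ball. Hence they form a bounded subset of $\mathcal M_n$. Looking at their top homogeneous parts, we get $|f_t(I+iY)|\ge c>0$, uniformly in $t$ and $Y$.

Let $w(t,Y)=\log|f_t(I+iY)|$, and suppose that $m(t_1)<m(0)$. Fix $\eta>0$ with $\log m(t_1)+\eta t_1<\log m(0)$. For $\delta>0$ the function
$$
w(t,Y)+\eta t+\delta\tr Y^2
$$
attains its minimum over $0\le t\le t_1$ and Hermitian $Y$, say at $(t_\delta,Y_\delta)$. For small $\delta$ the minimum is below $\log m(0)$. Therefore $t_\delta>0$ and $\delta\tr Y_\delta^2$ stays bounded, so $\delta Y_\delta\to0$ as $\delta\to0$. At the minimum,
\begin{equation}\label{opt}
\partial_tw\le-\eta,\qquad \nabla_Yw=-2\delta Y_\delta,\qquad\nabla_Y^2w[A,A]\ge-2\delta\tr A^2 .
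\end{equation}

Along a sequence $\delta\to0$, the polynomials $h_{t_\delta,Y_\delta}$ converge to some $h\in\mathcal M_n$ with $h(I)=1$. By Hurwitz's theorem, $h$ has no zeros in $\{\re Z\succ\theta I\}$. For Hermitian $A$ put
$$
\ell(A)=h'(I)[A],\qquad B(A)=\re h''(I)[A,A].
$$
In view of (\ref{heat}), the three relations in (\ref{opt}) become in the limit
$$
-\tfrac12\E B(W)\le-\eta,\qquad\im\ell(A)=0,\qquad\ell(A)^2-B(A)\ge0 .
$$
Thus $\ell(A)=\tr PA$ for a Hermitian $P$. Since $h$ is affine along rank-one directions, $B(uu^*)=0$ and
$$
h(I+z\,uu^*)=1+z\,u^*Pu .
$$
This is nonzero for all $z\ge0$, so $P\succeq0$. Hence $B$ is a test form with $\E B(W)\ge2\eta$, a contradiction.
\end{proof}

A scaling argument removes the assumption on the zeros.

\begin{proposition}\label{flow}
If $W$ is admissible and $f\in\mathcal M_n$ is H-Stable, then $f_t$ is H-Stable for all $t\ge0$.
\end{proposition}
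\begin{proof}
Let $\mathcal T$ be the set of $t\ge0$ such that $h_t(I)=0$ for some H-Stable $h\in\mathcal M_n$. We may normalize the coefficients of $h$ to have norm one, so $\mathcal T$ is closed by Hurwitz's theorem. Also $0\notin\mathcal T$.

Let $p\in\mathcal M_n$ be H-Stable, and let $a>0$ and $\re Z_0\succeq aI$. Then $h(Z)=p(aZ+Z_0-aI)$ is H-Stable, and $h_{t/a^2}(I)=p_t(Z_0)$. Hence
\begin{equation}\label{scale}
p_t(Z_0)=0\quad\Longrightarrow\quad t/a^2\in\mathcal T .
\end{equation}
It therefore suffices to show that $\mathcal T$ is empty.

Otherwise, let $\tau=\min\mathcal T>0$, and choose an H-Stable $p\in\mathcal M_n$ with $p_\tau(I)=0$. By (\ref{scale}), $p_t$ has no zeros in $\{\re Z\succ\sqrt{t/\tau}\,I\}$. For each $t_1<\tau$, Lemma \ref{min} applies with $\theta=\sqrt{t_1/\tau}$ and gives
$$
|p_{t_1}(I)|\ge\inf_{Y=Y^*}|p(I+iY)|>0 .
$$
Letting $t_1\to\tau$ contradicts $p_\tau(I)=0$.
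\end{proof}

\section{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{char}]
The case $n=1$ is trivial. For $n\ge2$ we show that each condition is equivalent to admissibility.

Proposition \ref{flow} shows that admissibility implies (i). Conversely, suppose that $\E B(W)>0$ for a test form $B$. By Fact \ref{forms}, $B$ is an H-Stable member of $\mathcal M_n$ and $B(I)>0$. But $\E B(Z+iW)=B(Z)-\E B(W)$ vanishes at a positive multiple of $I$. So (i) fails.

Assume (ii), and let $B$ be a test form with $P\succ0$. Fact \ref{forms}(a) gives
$$
\E B(W)=\E B(W')\le\E(\tr PW')^2=0.
$$
By Example \ref{ex}, every test form is a limit of such forms. Hence $W$ is admissible.

Finally, let $W$ be admissible and $P\succ0$. Replacing $W$ by $P^{1/2}WP^{1/2}$ and using the Cauchy--Binet formula, we may assume that $P=I$. Let $\mathcal F$ be the space of forms in Fact \ref{forms}(a). It contains the real and imaginary parts of all $2\times2$ minors. Consider the convex cone in $\mathcal F^*$ consisting of the functionals
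$$
B\mapsto\sum_kB(A_k),\qquad A_k=A_k^*,\quad\tr A_k=0.
$$
It is generated by the evaluations at traceless $A$ with $\tr A^2=1$. These form a compact set and all take the value $-\frac12$ at $e_2$. Hence the cone is closed.

If the functional $B\mapsto\E B(W)$ belongs to this cone, take $W'=\sum_kg_kA_k$. If it does not, separation gives $B\in\mathcal F$ that is nonpositive on traceless matrices and has $\E B(W)>0$. For $\epsilon>0$, the form $B+\epsilon e_2$ is negative definite on traceless matrices. It is therefore at most $c(\tr A)^2$ for some $c>0$, so it is a test form. For small $\epsilon$ this contradicts admissibility.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For a rectangular matrix $A$, put
$$
\widehat A=\begin{pmatrix}0&A\\A^*&0\end{pmatrix}.
$$
We first show that $\widehat G+\widehat S$ is admissible when $G$ is white and the independent fading matrix $S=\sum_k\xi_kA_k$ has $\rho(S)\le1$.

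Fix a test form $B$ and put $q(A)=\E B(\widehat{\xi A})$, where $\xi$ is a standard complex Gaussian. This real quadratic form is invariant under multiplication by phases, so it is a Hermitian form. It has two properties.
\begin{itemize}
\item By Fact \ref{forms}(b), $q(xy^*)\le0$ for all vectors $x,y$.
\item Write $\tr P\widehat A=2\re\ell(A)$ with $\ell$ complex linear. Then $q\le0$ on $\ker\ell$.
\end{itemize}
After a unitary change of the variables $\xi_k$, we may assume that $\ell(A_k)=0$ for $k\ge2$. Therefore
$$
\E B(\widehat S)=\sum_kq(A_k)\le q(A_1).
$$

Take a singular value decomposition $A_1=\sum_is_iu_iv_i^*$, and complete the $u_i$ and the $v_j$ to orthonormal bases. We have $s_is_j\le1$ for $i\ne j$. With independent uniform phases $\omega_i$, put
$$
x=\sum_i\sqrt{s_i}\,\omega_iu_i,\qquad y=\sum_i\sqrt{s_i}\,\omega_iv_i.
$$
The random variables $1$ and $\omega_i\bar\omega_j$, $i\ne j$, are orthonormal. Since $G$ is unitarily invariant and $q(u_iv_j^*)\le0$,
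$$
\E B(\widehat G+\widehat S)\le q(A_1)+\sum_{i,j}q(u_iv_j^*)
\le q(A_1)+\sum_{i\ne j}s_is_j\,q(u_iv_j^*)=\E q(xy^*)\le0 .
$$
This proves admissibility.

Next, $\widehat{RAT}=\diag(R,T^*)\,\widehat A\,\diag(R,T^*)^*$. Hence $\widehat H-\widehat D$ is a sum of independent admissible matrices, and it is admissible. A matrix with positive definite real part is invertible, so $\det(Z+i\widehat D)$ is H-Stable. By Proposition \ref{flow}, $f(Z)=\E\det(Z+i\widehat H)$ is H-Stable. The Schur complement formula gives
$$
\Phi_H(X,Q)=\det Q\cdot f\big(\diag(X,Q^{-1})\big).
$$
If $\re Q\succ0$, then $\re Q^{-1}=Q^{-1}(\re Q)(Q^{-1})^*\succ0$. So $\Phi_H$ is H-Stable, and Fact \ref{lc} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{three}]
If the spectrum of the covariance lies in $[c,3c]$, then $W$ has the law of $\sqrt c\,(G+S)$, with $G$ white, $S$ independent and $\mathrm{Cov}\,S\preceq2I$. Both parts now follow from (\ref{rho}).
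\end{proof}

\begin{proof}[Proof of Corollary \ref{roots}]
After rescaling, write $W=W_0+\sum_kg_kA_k$ with independent terms. Here $W_0$ is a GUE matrix in (a) and (c) and a GOE matrix in (b), with off-diagonal variance $1$. Its covariance is the identity in the first case and twice the identity in the second.

Let $A'=\sum_kc_kA_k$ for a real unit vector $c$. Then $\tr A'^2\le2$ in (a) and (b), and $\|A'\|_{op}\le1$ in (c). In every case the eigenvalues of $A'$ satisfy $\lambda_i\lambda_j\le1$ for $i\ne j$.

Given a test form $B$, rotate the $g_k$ so that $\tr PA_k=0$ for $k\ge2$. Let $u_i$ be an orthonormal eigenbasis of $A_1$, real in case (b), with eigenvalues $\lambda_i$. Fact \ref{forms}(b) and the invariance of $W_0$ give
$$
\E B(W)\le\E B(W_0)+B(A_1)=\sum_{i<j}(\lambda_i\lambda_j-1)\,b(u_i,u_j)\le0 .
$$
So $\E\det(Z+iA+iW)$ is H-Stable. Setting $Z=-ixI$ shows that the real polynomial $\E\det(xI-A-W)$ has no root with $\im x>0$.

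For optimality, take $n=2$ and $W=W_0+\sigma gI$. Then $\E\det(xI-W)=x^2+\sigma^2-1$. The quantities bounded in (a), (b) and (c) equal $1+2\sigma^2$, $1+\sigma^2$ and $\sigma^2$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Every square fading matrix $J$ satisfies
\begin{equation}\label{e2}
\E e_2(J+J^*)=\E|\tr J|^2-\E\|J\|_F^2 .
\end{equation}

(a) Choose $U,V$ violating (\ref{star}). Pad $U^*$ with zero rows to an $M\times M$ matrix $L$, and pad $V$ with zero columns to an $N\times M$ matrix $V_0$. Then (\ref{e2}) is positive for $J=LWV_0$. It stays positive after a small perturbation that makes $L$ invertible.

Since $N\ge M+2$, there is an $M\times N$ matrix $D_0$ with $D_0D_0^*=I$ and $D_0V_0=0$. Put
$$
Y=V_0D_0+D_0^*V_0^*,\qquad D=\epsilon^{-1}L^{-1}D_0 .
$$
Then $YD_0^*=V_0$ and $D_0YD_0^*=0$. For $\gamma\in\{0,1\}$, the function $s\mapsto\Phi_{D+W}(\gamma I,I+sY)$ is a positive multiple of
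$$
\E\det\Big(I+\epsilon(J_s+J_s^*)+\epsilon^2L\big[\gamma I+W(I+sY)W^*\big]L^*\Big),\qquad J_s=LWD_0^*+sJ .
$$
This is a polynomial in $\epsilon^2$ and $s$, of the form $1+\epsilon^2c(s)+O(\epsilon^4)$. The polynomial $c$ is quadratic, with leading coefficient $\E e_2(J+J^*)>0$. For small $\epsilon$, the logarithm therefore has a positive second derivative at $s=0$.

(b) The matrix $[0,W]$ also satisfies (\ref{star}), and $\Phi_H(X,Q)=\Phi_{[I,H]}(0,\diag(X,Q))$. After replacing $H$ by $[I,H]$, it suffices to show that the quadratic form $F(Y)=\E\det(HYH^*)$ is H-Stable. This form is now positive for $Y\succ0$. The determinant of a $2\times2$ Hermitian matrix is a quadratic form with one positive eigenvalue. By Fact \ref{quad}, it is enough to prove that
\begin{equation}\label{two}
F(Y)\le\det(\E HYH^*)\quad\text{for all Hermitian }Y.
\end{equation}
Put $K=WYD^*$ and $\Delta=WYW^*-\E WYW^*$. Odd moments of $W$ vanish, so
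$$
F(Y)-\det(\E HYH^*)=\E\det(K+K^*)+\E\det\Delta .
$$
The first term is nonpositive by (\ref{star}) and (\ref{e2}). For the second, let $w_1,w_2$ be the rows of $W$, and set $C_{ab}=\E w_a^*w_b$. Define
$$
C=\begin{pmatrix}C_{11}&C_{12}\\C_{21}&C_{22}\end{pmatrix},\qquad
C'=\begin{pmatrix}C_{22}&-C_{12}\\-C_{21}&C_{11}\end{pmatrix},\qquad Y_2=\diag(Y,Y).
$$
Then $C\succeq0$, and (\ref{star}) with $U=I$ says that $C'\succeq0$. Wick's formula gives
$$
\E\det\Delta=\tr(YC_{12}YC_{21})-\tr(YC_{11}YC_{22})=-\tfrac12\tr(C\,Y_2C'Y_2)\le0 .
$$
This proves (\ref{two}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{sharp}]
Let $K$ be a white $2\times2$ matrix plus an independent term $\sigma\xi I_2$. Then $\E|\tr K|^2=2+4\sigma^2$ and $\E\|K\|_F^2=4+2\sigma^2$. So (\ref{star}) fails if $\sigma>1$.

Such a $K$ is a corner of $G+\sigma\xi(E_{11}+E_{22})$, where the $E_{ij}$ are matrix units. The covariance of this matrix has condition number $1+2\sigma^2$. Such a $K$ also arises from $G+S\otimes I_2$, with $U=u\otimes I_2$, $V=v\otimes I_2$ and $\sigma^2=\E|u^*Sv|^2$. In both cases apply Theorem \ref{conv}(a). For the remaining implication, apply Theorem \ref{main}, noting that $\rho(S\otimes I_2)=\max_{u,v}\E|u^*Sv|^2$ over unit vectors.
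\end{proof}

\begin{proof}[Proof of Theorem \ref{konig}]
Let $\mathcal L$ be the complex span of the $A_k$, and let $r$ be the maximal rank on $\mathcal A=D+\mathcal L$. This rank is attained on a Zariski open set $\mathcal U$, and hence almost surely. Call a pair $(\mathcal X,\mathcal Y)$ as in the theorem a zero block, and call the sum of its codimensions its cost. Every zero block has cost at least $r$. We construct one of cost $r$ by induction on $M+N$. If $r=\min(M,N)$, take $(0,\C^N)$ or $(\C^M,0)$. So assume that $r<\min(M,N)$.

Let $p(A)$ and $y(A)$ be a row vector and a column vector whose entries are holomorphic polynomials on $\mathcal A$, with $p(A)A=0$ and $Ay(A)=0$. By Cramer's rule, every left or right null vector of a matrix in $\mathcal U$ is the value of such a map at that matrix. Differentiate $Ay(A)=0$ in a direction $E\in\mathcal L$ and multiply by $p(A)$. This gives $p(A)Ey(A)=0$, and hence $p(A)Wy(A)=0$.

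Apply (\ref{star}) with $U=[\bar z\,p(A)^*,\,u]$ and $V=[v,\,y(A)]$, where $z\in\C$ and $u,v$ are arbitrary. Then $K_{12}=0$ and $K_{11}=z\,p(A)Wv$, while $K_{21}$ and $K_{22}$ do not depend on $z$. Since $z$ is arbitrary, we obtain
$$
\E\Big[p(A)Wv\cdot\overline{u^*Wy(A')}\Big]=0\qquad\text{when }A'=A .
$$
The left side is a polynomial in $A$ and $\overline{A'}$. Such a polynomial vanishes identically if it vanishes for $A'=A$. We may now choose $v=y(A')$ and $u=p(A)^*$, and conclude that
\begin{equation}\label{cross}
\E|p(A)Wy(A')|^2=0\qquad\text{for all }A,A'\in\mathcal A .
\end{equation}

Let $\mathcal X$ and $\mathcal Y$ be spanned by the spaces $\ker A^*$ and $\ker A$, respectively, over all $A\in\mathcal U$. Both are nonzero. By (\ref{cross}), $x^*Ey=0$ for $x\in\mathcal X$, $y\in\mathcal Y$ and $E\in\mathcal L$. If $y\in\ker A$ with $A\in\mathcal U$, then also $x^*Dy=x^*Ay=0$. So $(\mathcal X,\mathcal Y)$ is a zero block.

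Every $A\in\mathcal A$ thus restricts to a map $\mathcal Y\to\mathcal X^\perp$. These restrictions form a smaller family whose fading matrix satisfies (\ref{star}). Since $\ker A\subset\mathcal Y$ for $A\in\mathcal U$, the maximal rank in this family is $\dim\mathcal Y-(N-r)$. By induction it has a zero block $(\mathcal X_1,\mathcal Y_1)$ with
$$
(M-\dim\mathcal X-\dim\mathcal X_1)+(\dim\mathcal Y-\dim\mathcal Y_1)=\dim\mathcal Y-N+r .
$$
Then $(\mathcal X\oplus\mathcal X_1,\mathcal Y_1)$ is a zero block of cost $r$ for $\mathcal A$.
\end{proof}

\section{Conclusion}
For independent entries, the real-rootedness of expected characteristic polynomials comes from the Heilmann--Lieb theorem \cite{hl} and the Godsil--Gutman formula \cite{gg}. The standard tools \cite{ls,bb}, used as in \cite{gur,mss}, handle independent rank-one terms one at a time. For a fading matrix this requires a {\bf separable} covariance, that is, one realized by rank-one matrices $A_k$.

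Corollary \ref{three} reaches well beyond that class. Let $W=G+S$ be $n\times n$, where $G$ is white and $S$ is an independent antisymmetric fading matrix whose entries above the diagonal are independent with variance $\tau$. The corollary applies for all $\tau\le1$. Every separable covariance satisfies $\E\tr(W\overline W)\ge0$, but here this quantity equals $n-\tau n(n-1)$. So separability already fails for $\tau>1/(n-1)$.

Several ingredients have predecessors.
\begin{itemize}
\item The final inversion in the proof of Theorem \ref{main} is the matrix form of the last step of \cite{gur}.
\item The random phase estimate for a single matrix $A_1$ corresponds to the formula of Vidal and Tarrach \cite{vt} for the white noise needed to make one pure state separable.
\item Stability with respect to cones is studied in \cite{jt,cgt}, and stable combinations of principal minors in \cite{lpm}. Generators of semigroups that preserve stability in the usual, coordinatewise sense are classified in \cite{wei}.
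\item The closest analogue that we know is in the recent Lee--Yang theorems for $O(N)$ models \cite{sun,od}. In \cite{sun}, as here, a sum over directions in the classical hypothesis is replaced by a maximum. We do not use those results.
\end{itemize}

Theorem \ref{konig} shows that the range of every one-copy undistillable state has the Edmonds--Rado property of \cite{edm}. This property was known for spaces spanned by rank-one matrices \cite{lov,edm}. Our hypothesis includes all states with positive partial transpose, whose ranges may contain no rank-one matrix at all \cite{upb}. The minimum in the theorem is the noncommutative rank. Therefore, for rational data, the algorithms of \cite{ggow,iqs} solve Edmonds' problem on these spaces in deterministic polynomial time. The way our proof uses a vanishing entry $K_{12}$ is standard in the theory of distillability; see \cite{cd}.

Theorem \ref{char} is a complete characterization, but our answer to Question \ref{q} is not complete. Theorem \ref{conv} and Corollary \ref{sharp} settle log-concavity for all means when $N\ge M+2$ and either $M=2$ or the channel is of the dual-polarized form. We have not determined whether (\ref{star}) suffices for general channels with $M\ge3$.

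\end{document}
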